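# Exact Conditions for Priority-Robust Non-Interference in Structured Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Interference requires that an argumentative conclusion be unaffected by added premises that share no atoms with it or with the given premises. Borg and Straßer proved it for grounded, complete and preferred semantics in unprioritized settings that have a pre-relevant deducibility relation, are prime, and have monotonic attack points. We keep monotonicity and replace primeness by a strictly weaker, one-sided condition. This condition follows from pre-relevance in local settings, where attacks can be expressed in the vocabulary of their target. We also cover ideal semantics and monotonic priority policies, and we prove a converse. For each of the four semantics, a local setting satisfies Non-Interference under all such policies if and only if pre-relevance holds for the arguments that have no attacker with empty support. For non-local settings, and for added premises that do share atoms, we characterize when both extensions and conclusions are preserved under all these policies. Finally, the original theorem fails for semi-stable and eager semantics, and unprioritized Non-Interference is coNP-hard on a class of finite settings where our criterion takes polynomial time.

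## 1 Introduction

This paper asks exactly which structured argumentation systems are insensitive to irrelevant premises. The standard formulation of this requirement is Non-Interference [8]. Borg and Straßer [5] studied it in a general setting that represents logic-based argumentation, flat assumption-based argumentation (ABA) and ASPIC. Their main theorem derives Non-Interference for grounded, complete and preferred semantics from three assumptions: the deducibility relation is pre-relevant, the setting is prime, and larger supports have more points of attack. Primeness says that an attack on an argument built from two disjoint vocabularies can be traced to an attack within one of them. These conditions are only sufficient, and priorities are left open in [5].

Keeping the third assumption throughout, we strengthen this theorem in three respects. All three results hold for grounded, complete, preferred and ideal semantics, and for premise sets of any cardinality.

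1. *Primeness is not needed.* Attacks on arguments of mixed vocabulary can be left unconstrained (Theorem 1). In local settings, which include the usual attack rules over Tarskian logics, pre-relevance alone suffices, with or without monotonic priority policies.
2. *The conditions are exact.* We characterize the settings that preserve extensions and conclusions under all these policies. In local settings a single condition characterizes the preservation of conclusions. Under a further self-consistency assumption it does so for each fixed policy, including the unprioritized one (Theorem 2).
3. *The vocabularies may overlap.* For arbitrary sets of premises, we characterize when additions from one set to subsets of the other preserve the old extensions and the answers to given queries, under all policies (Theorem 3).

Non-Interference has also been established for more specific systems, among them logic-based frameworks over uniform logics [1, 2], ASPIC without inconsistent arguments [18], a prioritized fragment of ASPIC⁺ without undercut [14], and recently a prioritized variant of ASPIC with deductive support [10]. These works give sufficient conditions. They also treat postulates and semantics that we do not, so our results do not replace them. Our proofs combine two known ideas: directionality [3], and the redundancy of an argument in the presence of a less vulnerable one with the same effect [13]. Obtaining an exact criterion by quantifying over contexts, here priority policies, is familiar from strong equivalence [17]. Item 3 is related to the splitting theorem for ABA [6], as explained in Example 7.

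Section 2 recalls the setting and adds priorities. Section 3 states the results and their limits, and Section 4 applies them. The proofs of the theorems are in Section 5, and Section 6 concludes.

## 2 General Setting

We use the framework of [5]. Fix a language $\mathcal L$. We write $\mathsf{Atoms}(\mathcal S)$ for the set of atoms occurring in $\mathcal S\subseteq\mathcal L$, and $\mathcal S\mid\mathcal S'$ if $\mathsf{Atoms}(\mathcal S)\cap\mathsf{Atoms}(\mathcal S')=\emptyset$.

**Definition 1 (Settings, [5]).** A *setting* $(\vdash,\overline{\cdot},\widehat{\cdot})$ consists of an arbitrary relation ${\vdash}\subseteq\wp_{\sf fin}(\mathcal L)\times\mathcal L$, a contrariness function $\overline{\cdot}:\mathcal L\to\wp(\mathcal L)$, and a function $\widehat{\cdot}:\wp_{\sf fin}(\mathcal L)\to\wp_{\sf fin}(\mathcal L)$ assigning attack points, with $\widehat\emptyset=\emptyset$.

An *argument* is a pair $a=(\Gamma,\gamma)$ with $\Gamma\vdash\gamma$. Its support is $\mathsf{Supp}(a)=\Gamma$ and its conclusion is $\mathsf{Conc}(a)=\gamma$. The arguments with support included in $\mathcal S$ form the set $\mathit{Arg}(\mathcal S)$. An argument $(\Gamma,\gamma)$ *attacks* $(\Delta,\delta)$ *in* $\phi$ iff $\phi\in\widehat\Delta$ and $\gamma\in\overline\phi$.

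**Standing assumption.** As in the main theorem of [5], $\widehat{\cdot}$ is monotonic: $\Delta\subseteq\Delta'$ implies $\widehat\Delta\subseteq\widehat{\Delta'}$.

Priorities determine which attacks succeed.

**Definition 2 (Policies).** A (monotonic priority) *policy* is a set $\pi\subseteq\wp_{\sf fin}(\mathcal L)\times\mathcal L\times\wp_{\sf fin}(\mathcal L)$ such that:

- (P1) $(\emptyset,\phi,\Delta)\in\pi$ for all $\phi$ and $\Delta$;
- (P2) if $(\Gamma,\phi,\Delta)\in\pi$, $\Gamma'\subseteq\Gamma$ and $\Delta\subseteq\Delta'$, then $(\Gamma',\phi,\Delta')\in\pi$.

Under $\pi$, $a$ *defeats* $b$ iff $a$ attacks $b$ in some $\phi$ with $(\mathsf{Supp}(a),\phi,\mathsf{Supp}(b))\in\pi$. We denote the defeat graph on $\mathit{Arg}(\mathcal S)$ by $\mathcal{AF}^\pi(\mathcal S)$.

**Example 1.** The *trivial policy* contains all triples and gives the unprioritized setting of [5].

Any strict order $<$ on $\mathcal L$ gives two weakest-link policies (cf. [16]). One admits $(\Gamma,\phi,\Delta)$ iff no member of $\Gamma$ is below $\phi$. The other admits it iff no member of $\Gamma$ is below all members of $\Delta$.

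A *threshold policy* is given by two maps $s,t:\mathcal L\to\{0,1,2\}$. They specify the strength of a premise and the strength needed to attack a formula. The policy admits $(\Gamma,\phi,\Delta)$ iff $s(\gamma)\ge t(\phi)$ for all $\gamma\in\Gamma$.

**Definition 3 (Semantics, [11, 12]).** In a defeat graph, a set $\mathcal E$ *defends* $a$ iff each defeater of $a$ is defeated by a member of $\mathcal E$. The set $\mathcal E$ is *conflict-free* iff there are no defeats within it, and *admissible* iff it also defends its members. An admissible set is *complete* ($\mathsf{cmp}$) iff it contains all arguments it defends. The *grounded* extension ($\mathsf{grd}$) is the least complete set, and the *preferred* extensions ($\mathsf{prf}$) are the maximal complete sets. The *ideal* extension ($\mathsf{idl}$) is the largest admissible set included in all preferred extensions. We write $\mathsf{Ext}^\pi_{\sf sem}(\mathcal S)$ for the set of $\mathsf{sem}$-extensions of $\mathcal{AF}^\pi(\mathcal S)$.

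We use the following facts from [11, 12], which hold for infinite graphs as well. Adding to an admissible set an argument that it defends preserves admissibility (the Fundamental Lemma). Every admissible set is included in a preferred extension. The grounded and ideal extensions exist and are complete.

**Definition 4 (Consequence Relations, [5]).** We write:

- $\mathcal S\mathrel{|\!\sim}^\pi_{\cap\sf sem}\phi$ iff some argument with conclusion $\phi$ lies in all members of $\mathsf{Ext}^\pi_{\sf sem}(\mathcal S)$;
- $\mathcal S\mathrel{|\!\sim}^\pi_{\Cap\sf sem}\phi$ iff each member contains an argument with conclusion $\phi$;
- $\mathcal S\mathrel{|\!\sim}^\pi_{\cup\sf sem}\phi$ iff some member contains such an argument.

Unless stated otherwise, $\mathsf{sem}\in\{\mathsf{grd},\mathsf{cmp},\mathsf{prf},\mathsf{idl}\}$ and $\star\in\{\cap,\Cap,\cup\}$ are arbitrary but fixed. We abbreviate $\mathrel{|\!\sim}^\pi_{\star\sf sem}$ by $\mathrel{|\!\sim}^\pi$.

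## 3 The Relevance Properties

We first consider additions in a disjoint vocabulary, then arbitrary additions, and finally the limits of the results.

### 3.1 Syntactic Relevance

**Definition 5 (Non-Interference).** A setting satisfies *Non-Interference* [8, 5] under $\pi$ iff, whenever $(\mathcal S\cup\{\phi\})\mid\mathcal S'$,
$$\mathcal S\mathrel{|\!\sim}^\pi\phi\quad\text{iff}\quad\mathcal S\cup\mathcal S'\mathrel{|\!\sim}^\pi\phi.$$
It satisfies *Extensional Non-Interference* under $\pi$ iff, whenever $\mathcal S\mid\mathcal S'$,
$$\mathsf{Ext}^\pi_{\sf sem}(\mathcal S)=\{\mathcal E\cap\mathit{Arg}(\mathcal S):\mathcal E\in\mathsf{Ext}^\pi_{\sf sem}(\mathcal S\cup\mathcal S')\}.$$

**Definition 6 (Pre-Relevance and Primeness, [5]).** The relation $\vdash$ is *pre-relevant* iff $\Gamma_1\cup\Gamma_2\vdash\phi$ and $(\Gamma_1\cup\{\phi\})\mid\Gamma_2$ imply $\Gamma'\vdash\phi$ for some $\Gamma'\subseteq\Gamma_1$.

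A setting is *prime* iff the following holds for all finite sets with $(\Gamma_1\cup\Delta_1)\mid(\Gamma_2\cup\Delta_2)$. If $\Gamma_1\cup\Gamma_2\vdash\psi$, where $\psi\in\overline\phi$ and $\phi\in\widehat{\Delta_1\cup\Delta_2}$, then there are $i\in\{1,2\}$, $\Gamma'\subseteq\Gamma_i$, $\phi'\in\widehat{\Delta_i}$ and $\psi'\in\overline{\phi'}$ with $\Gamma'\vdash\psi'$.

**Definition 7 (Live Arguments and Reducts).** An argument is *live* iff no argument with empty support attacks it. As in [5], $\vdash^\emptyset$ is the restriction of $\vdash$ to the live arguments. An *$\mathcal S$-reduct* of $a$ is any member of $\mathit{Arg}(\mathsf{Supp}(a)\cap\mathcal S)$.

By the monotonicity of $\widehat{\cdot}$, if $a$ is live and $\mathsf{Supp}(a')\subseteq\mathsf{Supp}(a)$, then $a'$ is live. Hence $\vdash^\emptyset$ is pre-relevant whenever $\vdash$ is.

The result we improve is [5, Theorem 1 and Corollary 1]. It gives Non-Interference under the trivial policy, for $\mathsf{grd}$, $\mathsf{cmp}$ and $\mathsf{prf}$, under the following hypothesis.

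> **(BS)** One of the settings $(\vdash,\overline{\cdot},\widehat{\cdot})$ and $(\vdash^\emptyset,\overline{\cdot},\widehat{\cdot})$ is prime and has a pre-relevant deducibility relation.

We replace primeness by a condition that only concerns targets built from the original premises.

**Definition 8 (Guarded Settings).** A setting is *guarded* iff, whenever $\mathcal S\mid\mathcal S'$ and a live $a\in\mathit{Arg}(\mathcal S\cup\mathcal S')$ attacks a live $b\in\mathit{Arg}(\mathcal S)$ in some $\phi$, some $\mathcal S$-reduct of $a$ attacks $b$. It is *pointwise guarded* iff the reduct can always be chosen to attack $b$ in the same $\phi$.

**Definition 9 (Local Settings).** A setting is *local* iff, whenever an argument $(\Gamma,\psi)$ attacks an argument $(\Delta,\delta)$ in $\phi$, there is an argument $(\Gamma',\psi')$ with $\Gamma'\subseteq\Gamma$, $\psi'\in\overline\phi$ and $\mathsf{Atoms}(\{\psi'\})\subseteq\mathsf{Atoms}(\Delta)$.

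In particular, a setting is local if neither $\widehat{\cdot}$ nor $\overline{\cdot}$ introduces new atoms.

**Fact 1.**

1. If (BS) holds, then $\vdash^\emptyset$ is pre-relevant and the setting is guarded.
2. If the setting is local and $\vdash^\emptyset$ is pre-relevant, then the setting is pointwise guarded.

*Proof.* Let $\mathcal S\mid\mathcal S'$, and let the live argument $a=(\Gamma,\psi)\in\mathit{Arg}(\mathcal S\cup\mathcal S')$ attack $b=(\Delta,\delta)\in\mathit{Arg}(\mathcal S)$ in $\phi$.

*Ad 1.* The first claim was noted above. For the second, argue as in [5]: apply primeness with $\Gamma_1=\Gamma\cap\mathcal S$, $\Gamma_2=\Gamma\setminus\mathcal S$, $\Delta_1=\Delta$ and $\Delta_2=\emptyset$. Since $\widehat\emptyset=\emptyset$, we get $i=1$, and so an $\mathcal S$-reduct of $a$ attacks $b$.

*Ad 2.* Take $(\Gamma',\psi')$ as in Definition 9. It is live, and $((\Gamma'\cap\mathcal S)\cup\{\psi'\})\mid(\Gamma'\setminus\mathcal S)$. Pre-relevance gives an argument $(\Gamma'',\psi')$ with $\Gamma''\subseteq\Gamma'\cap\mathcal S$. This reduct of $a$ attacks $b$ in $\phi$. ∎

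The following theorems are proved in Section 5.

**Theorem 1.** *Let $\vdash^\emptyset$ be pre-relevant.*

1. *If the setting is guarded, it satisfies Non-Interference and Extensional Non-Interference under the trivial policy.*
2. *If it is pointwise guarded, in particular if it is local, it satisfies both properties under every policy.*

By Fact 1, Item 1 contains the result of [5]. Its hypothesis is strictly weaker than (BS), as the next example shows.

**Example 2 (Many-Valued Logics).** Given any logical matrix, let $\Gamma\vdash\gamma$ iff some valuation designates all of $\Gamma$ and every such valuation designates $\gamma$. This relation is pre-relevant. Indeed, let $\Gamma_1\cup\Gamma_2\vdash\phi$ with $(\Gamma_1\cup\{\phi\})\mid\Gamma_2$. Any model of $\Gamma_1$ can be changed on the atoms of $\Gamma_2$ into a model of $\Gamma_1\cup\Gamma_2$, without changing the value of $\phi$. So $\Gamma_1\vdash\phi$. Theorem 1 therefore applies to every local setting over $\vdash$, however the connectives behave.

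Now take three-valued Łukasiewicz logic, with values $0,\frac12,1$, designated value $1$, and
$$\neg x=1-x,\qquad x\otimes y=\max(0,x+y-1),\qquad x\leftrightarrow y=1-|x-y|.$$
Let $\overline\phi=\{\neg\phi\}$ and $\widehat\Delta=\{\bigotimes\Delta':\emptyset\ne\Delta'\subseteq\Delta\}$, with conjunctions formed in a fixed order. This setting is local. All supports are satisfiable, so all arguments are live and ${\vdash^\emptyset}={\vdash}$. We have
$$\{p\leftrightarrow\neg p,\ q\leftrightarrow\neg q\}\vdash\neg(p\otimes q).$$
However, no subset of $\{p\leftrightarrow\neg p\}$ yields $\neg p$, and likewise for $q$. Thus primeness fails for $\Delta_1=\{p\}$ and $\Delta_2=\{q\}$, and so does (BS).

We turn to the converse. Call a setting *self-consistent* iff no live argument $a$ is attacked by a member of $\mathit{Arg}(\mathsf{Supp}(a))$.

**Theorem 2.**

1. *A setting satisfies both Non-Interference and Extensional Non-Interference under every policy iff $\vdash^\emptyset$ is pre-relevant and the setting is pointwise guarded.*
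2. *A local setting satisfies Non-Interference under every policy iff $\vdash^\emptyset$ is pre-relevant.*
3. *Where $\pi$ is any one policy, a local and self-consistent setting satisfies Non-Interference under $\pi$ iff $\vdash^\emptyset$ is pre-relevant.*

*In Items 1 and 2, "every policy" may be replaced by "every threshold policy".*

The right-hand sides mention neither $\mathsf{sem}$ nor $\star$. So each left-hand side holds for all four semantics and all three modes of entailment as soon as it holds for one combination.

### 3.2 Relevance with Shared Atoms

Information can be irrelevant although it shares atoms with the premises, as when a new atom is defined from old ones. Let $\mathcal S,\mathcal S',\mathcal Q\subseteq\mathcal L$ be arbitrary, where $\mathcal Q$ is a set of queries.

**Definition 10 (Inertness).** $\mathcal S'$ is *inert* over $(\mathcal S,\mathcal Q)$ under $\pi$ iff for every $\mathcal T\subseteq\mathcal S\cup\mathcal S'$:

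- (I1) for all $\phi\in\mathcal Q$, $\mathcal T\mathrel{|\!\sim}^\pi\phi$ iff $\mathcal T\cap\mathcal S\mathrel{|\!\sim}^\pi\phi$;
- (I2) $\mathsf{Ext}^\pi_{\sf sem}(\mathcal T\cap\mathcal S)=\{\mathcal E\cap\mathit{Arg}(\mathcal T\cap\mathcal S):\mathcal E\in\mathsf{Ext}^\pi_{\sf sem}(\mathcal T)\}$.

**Definition 11 (Conservativity).** $\mathcal S'$ is *conservative* over $(\mathcal S,\mathcal Q)$ iff for every live $a\in\mathit{Arg}(\mathcal S\cup\mathcal S')$:

- (C1) if $\mathsf{Conc}(a)\in\mathcal Q$, some $\mathcal S$-reduct of $a$ has the same conclusion;
- (C2) if $a$ attacks a live $b\in\mathit{Arg}(\mathcal S)$ in $\phi$, some $\mathcal S$-reduct of $a$ attacks $b$ in $\phi$.

**Theorem 3.** *The following are equivalent:*

1. *$\mathcal S'$ is conservative over $(\mathcal S,\mathcal Q)$;*
2. *$\mathcal S'$ is inert over $(\mathcal S,\mathcal Q)$ under every policy;*
3. *$\mathcal S'$ is inert over $(\mathcal S,\mathcal Q)$ under every threshold policy.*

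### 3.3 Limits

Stable semantics is already excluded in [5], since it may have no extensions. The usual remedy is semi-stable semantics, which satisfies Non-Interference for abstract frameworks [8]. The *range* of a set consists of its members and the arguments it defeats. A complete set is *semi-stable* iff its range is maximal among those of complete sets. In a finite graph, the *eager* extension [7] is the largest admissible set included in all semi-stable ones. Neither semantics can be added to Theorem 1.

**Proposition 1.** *There is a finite local setting that satisfies (BS) and violates Non-Interference under the trivial policy for semi-stable and for eager semantics, for each $\star$.*

That semi-stable semantics depends on whether ranges consist of arguments or of assumptions was observed in [9]. Our counterexample exploits this.

One may also ask for a criterion as simple as that of Theorem 2(2) for the trivial policy alone, without self-consistency. Unless P = NP, no such criterion can be checked in polynomial time.

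**Proposition 2.** *Consider finite local settings with $\widehat{\cdot}=\mathsf{id}$, given by listing the formulas with their atoms, the contraries and the arguments. Non-Interference under every policy is decidable in polynomial time. Non-Interference under the trivial policy is coNP-hard, even with two atoms.*

Finally, neither monotonicity assumption can simply be dropped.

**Example 3.** Let $\mathcal L=\{\alpha,\beta,\zeta\}$, where the only atom of $\alpha$ and $\beta$ is $p$ and that of $\zeta$ is $q$. Let $\Gamma\vdash\chi$ iff $\chi\in\Gamma$, let $\overline\beta=\{\alpha\}$, and let there be no other contraries. Then ${\vdash^\emptyset}={\vdash}$ is pre-relevant, and both variants below are local.

First let $\widehat\Delta=\emptyset$ if $\zeta\in\Delta$ and $\widehat\Delta=\Delta$ otherwise, which is not monotonic. Under the trivial policy, $\beta$ follows from $\{\alpha,\beta,\zeta\}$ but not from $\{\alpha,\beta\}$.

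Next let $\widehat{\cdot}=\mathsf{id}$, and let an attack succeed iff the attacker's support is empty or contains $\zeta$, which violates (P2). Now $\beta$ follows from $\{\alpha,\beta\}$ but not from $\{\alpha,\beta,\zeta\}$.

## 4 Systems of Structured Argumentation

We apply the results to some of the representations given in [5, Section 4].

**Example 4 (Logic-Based Argumentation).** Let $\vdash$ be a Tarskian consequence relation, possibly restricted to consistent or to minimal supports. Consider the representations in [5] of Defeat, Undercut, Direct Defeat, Direct Undercut and Direct Compact Defeat. In each of them, the attack points of $\Delta$ are members of $\Delta$ or conjunctions of members. Moreover, $\neg\phi\in\overline\phi$, and every member of $\overline\phi$ entails $\neg\phi$ in the underlying logic. So if $(\Gamma,\psi)$ attacks in $\phi$, then so does an argument $(\Gamma',\neg\phi)$ with $\Gamma'\subseteq\Gamma$. All these settings are thus local, and Theorem 2(2) applies. No contraposition principle is required.

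**Example 5 (Modal Logics).** Let $\Lambda$ be a consistent normal modal logic, and let $\Gamma\vdash\gamma$ iff $\bigwedge\Gamma\to\gamma\in\Lambda$. Use Defeat, that is, $\overline\phi=\{\neg\phi\}$ and $\widehat\Delta=\{\bigwedge\Delta':\emptyset\ne\Delta'\subseteq\Delta\}$. The live arguments are those with consistent support, so the setting is self-consistent.

Recall that $\Lambda$ is *Halldén-complete* iff $\alpha\vee\beta\in\Lambda$ and $\{\alpha\}\mid\{\beta\}$ imply $\alpha\in\Lambda$ or $\beta\in\Lambda$. By a standard argument, this is equivalent to the pre-relevance of $\vdash^\emptyset$. In one direction, let $\Gamma_1\cup\Gamma_2\vdash^\emptyset\phi$ with $(\Gamma_1\cup\{\phi\})\mid\Gamma_2$. Then $(\bigwedge\Gamma_1\to\phi)\vee\neg\bigwedge\Gamma_2$ is in $\Lambda$ and its second disjunct is not, so Halldén-completeness gives $\Gamma_1\vdash^\emptyset\phi$. In the other direction, let $\alpha\vee\beta\in\Lambda$, $\{\alpha\}\mid\{\beta\}$ and $\beta\notin\Lambda$. Then $\{\neg\beta\}\vdash^\emptyset\alpha$, so pre-relevance gives $\alpha\in\Lambda$.

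By Theorem 2(3), under any fixed policy *this setting satisfies Non-Interference iff $\Lambda$ is Halldén-complete*. So Non-Interference holds for $\mathsf{S4}$ and $\mathsf{S5}$, which are Halldén-complete [15]. It fails for $\mathsf K$, which contains $\Box(p\wedge\neg p)\vee\Diamond(q\vee\neg q)$ but neither disjunct.

**Example 6 (Adding Definitions).** Take classical logic with Defeat. Let $A\supseteq\mathsf{Atoms}(\mathcal S)$ be a set of atoms and let $\mathcal Q$ be the set of formulas over $A$. Suppose that, for each finite consistent $\Theta\subseteq\mathcal S'$, every valuation of $A$ extends to a model of $\Theta$. For instance, $\mathcal S'$ may consist of definitions $r_i\leftrightarrow\chi_i$, where $\chi_i\in\mathcal Q$ and the $r_i$ are distinct atoms outside $A$.

Let $(\Gamma,\psi)\in\mathit{Arg}(\mathcal S\cup\mathcal S')$ be live, with $\psi\in\mathcal Q$. Each valuation of $A$ that satisfies $\Gamma\cap\mathcal S$ extends to a model of $\Gamma$, and hence satisfies $\psi$. This gives (C1). It also gives (C2), since all attackers of members of $\mathit{Arg}(\mathcal S)$ have conclusions in $\mathcal Q$. By Theorem 3, $\mathcal S'$ is inert under every policy, even if $\mathcal S$ is inconsistent.

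**Example 7 (Flat ABA, [4]).** Let supports consist of the assumptions and rules used in a derivation tree, let $\widehat{\cdot}=\mathsf{id}$, and let only assumptions have contraries. Suppose that a set of sentences $\mathcal Q$ contains the contraries of its assumptions and includes the body of each rule whose head it contains. Let $\mathcal S$ consist of these assumptions and rules, and $\mathcal S'$ of all others.

By induction from the root, a derivation tree for a member of $\mathcal Q$ uses only $\mathcal S$. Attackers of members of $\mathit{Arg}(\mathcal S)$ have conclusions in $\mathcal Q$. So $\mathcal S'$ is conservative over $(\mathcal S,\mathcal Q)$, and hence inert under every policy. Without priorities and for $\mathsf{grd}$, $\mathsf{cmp}$ and $\mathsf{prf}$, this corresponds to the projection part of the splitting theorem in [6], which also reconstructs the remainder of each extension.

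## 5 Meta-Theory

The proof in [5] decomposes an extension over $\mathcal S\cup\mathcal S'$ into an extension over $\mathcal S$ and one over $\mathcal S'$. This is where full primeness is used. We instead restrict extensions to the smaller premise set and lift them back, without analysing the remaining arguments.

**Fact 2.** *In every graph $\mathcal{AF}^\pi(\mathcal T)$:*

1. *If $\mathsf{Supp}(a')\subseteq\mathsf{Supp}(a)$, every defeater of $a'$ defeats $a$. So a set that defends $a$ defends $a'$, and a complete set that contains $a$ contains $a'$.*
2. *Every complete set includes $\mathit{Arg}(\emptyset)$. Every argument that is not live is defeated by a member of $\mathit{Arg}(\emptyset)$. Every member of an admissible set is live.*

*Proof.* Item 1 follows from the monotonicity of $\widehat{\cdot}$ and (P2). Item 2 holds because arguments with empty support have no attackers, and their attacks succeed by (P1). ∎

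### 5.1 Restricting and Lifting Extensions

In this subsection we fix a policy $\pi$ and sets $\mathcal U\subseteq\mathcal T\subseteq\mathcal L$ that satisfy:

> **(R)** If a live $a\in\mathit{Arg}(\mathcal T)$ defeats a live $b\in\mathit{Arg}(\mathcal U)$, then some $\mathcal U$-reduct of $a$ defeats $b$.

The conclusion of (R) also holds if $b$ is not live. In that case $b$ has a defeater with empty support, which is a $\mathcal U$-reduct of every argument. We therefore use (R) for all $b\in\mathit{Arg}(\mathcal U)$.

Put $F=\mathcal{AF}^\pi(\mathcal T)$ and $F_0=\mathcal{AF}^\pi(\mathcal U)$, so that $F_0$ is an induced subgraph of $F$. For $\mathcal X\subseteq\mathit{Arg}(\mathcal T)$, let $\mathcal X|_{\mathcal U}=\mathcal X\cap\mathit{Arg}(\mathcal U)$, and let $\mathsf{Out}(\mathcal X)$ be the set of arguments *in $\mathit{Arg}(\mathcal U)$* that are defeated by a member of $\mathcal X$.

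**Lemma 1.**

1. *Where $\mathcal E$ is complete in $F$, $\mathsf{Out}(\mathcal E)=\mathsf{Out}(\mathcal E|_{\mathcal U})$.*
2. *Where $\mathit{Arg}(\emptyset)\subseteq\mathcal D\subseteq\mathit{Arg}(\mathcal U)$, if $\mathcal D$ defends $b\in\mathit{Arg}(\mathcal U)$ in $F_0$, then it defends $b$ in $F$.*

*Proof.* *Ad 1.* Let $a\in\mathcal E$ defeat $b\in\mathit{Arg}(\mathcal U)$. By Fact 2, $a$ is live. By (R), some $\mathcal U$-reduct $a'$ of $a$ defeats $b$, and $a'\in\mathcal E|_{\mathcal U}$ by Fact 2. The other inclusion is trivial.

*Ad 2.* Let $a\in\mathit{Arg}(\mathcal T)$ defeat $b$. If $a$ is not live, it is defeated by a member of $\mathit{Arg}(\emptyset)\subseteq\mathcal D$. Otherwise some $\mathcal U$-reduct $a'$ of $a$ defeats $b$. A member of $\mathcal D$ then defeats $a'$, and by Fact 2 it also defeats $a$. ∎

**Lemma 2.**

1. *If $\mathcal E$ is complete in $F$, then $\mathcal E|_{\mathcal U}$ is complete in $F_0$.*
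2. *If $\mathcal D$ is complete in $F_0$, then $\mathcal D$ is admissible in $F$.*

*Proof.* *Ad 1.* The set $\mathcal E|_{\mathcal U}$ is conflict-free. By Lemma 1(1), it defends its members in $F_0$. It includes $\mathit{Arg}(\emptyset)$, so by Lemma 1(2) every argument that it defends in $F_0$ is defended by $\mathcal E$ in $F$. Such an argument belongs to $\mathcal E|_{\mathcal U}$.

*Ad 2.* The set $\mathcal D$ is conflict-free and includes $\mathit{Arg}(\emptyset)$. Apply Lemma 1(2) to its members. ∎

The next lemma replaces the decomposition used in [5]. We enlarge an admissible set as far as possible without defeating any further argument of $F_0$, and show that this constraint never excludes a defended argument.

**Lemma 3.** *Where $\mathcal D$ is complete in $F_0$, $\mathcal X$ is admissible in $F$ and $\mathsf{Out}(\mathcal X)\subseteq\mathsf{Out}(\mathcal D)$, there is a complete set $\mathcal E\supseteq\mathcal X$ of $F$ with $\mathcal E|_{\mathcal U}=\mathcal D$.*

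*Proof.* Let $\mathfrak Y$ be the family of admissible sets $\mathcal Y$ of $F$ such that
$$\mathcal X\cup\mathcal D\subseteq\mathcal Y\quad\text{and}\quad\mathsf{Out}(\mathcal Y)\subseteq\mathsf{Out}(\mathcal D).$$

We first show that $\mathcal X\cup\mathcal D\in\mathfrak Y$. By Lemma 2(2), both sets are admissible in $F$, so it suffices to exclude defeats between them. No member of $\mathcal X$ defeats a member of $\mathcal D$, because $\mathsf{Out}(\mathcal X)\subseteq\mathsf{Out}(\mathcal D)$ and $\mathcal D$ is conflict-free. If some $d\in\mathcal D$ defeated a member of $\mathcal X$, then $\mathcal X$ would defeat $d$ by admissibility, which we have just excluded.

The family $\mathfrak Y$ is closed under unions of non-empty chains. By Zorn's Lemma it has a maximal member $\mathcal E$. We claim:

> $(*)$ If $\mathcal E$ defends $b\in\mathit{Arg}(\mathcal U)$ in $F$, then $b\in\mathcal D$.

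Indeed, each defeater of $b$ in $F_0$ lies in $\mathsf{Out}(\mathcal E)\subseteq\mathsf{Out}(\mathcal D)$, and $\mathcal D$ is complete in $F_0$. Since $\mathcal E$ defends its members and includes $\mathcal D$, $(*)$ gives $\mathcal E|_{\mathcal U}=\mathcal D$.

It remains to show that $\mathcal E$ is complete. Suppose it defends $a\in\mathit{Arg}(\mathcal T)$. By the Fundamental Lemma, $\mathcal E\cup\{a\}$ is admissible, so $a$ is live. Consider any $b\in\mathit{Arg}(\mathcal U)$ defeated by $a$. By (R), some $\mathcal U$-reduct $a'$ of $a$ defeats $b$. By Fact 2, $\mathcal E$ defends $a'$, and so $a'\in\mathcal D$ by $(*)$. Hence $b\in\mathsf{Out}(\mathcal D)$. This shows that $\mathcal E\cup\{a\}\in\mathfrak Y$, and maximality gives $a\in\mathcal E$. ∎

**Lemma 4.** $\mathsf{Ext}^\pi_{\sf sem}(\mathcal U)=\{\mathcal E|_{\mathcal U}:\mathcal E\in\mathsf{Ext}^\pi_{\sf sem}(\mathcal T)\}$.

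*Proof.* ($\mathsf{sem}=\mathsf{cmp}$) Use Lemma 2(1), and Lemma 3 with $\mathcal X=\emptyset$.

($\mathsf{sem}=\mathsf{grd}$) By the first case, restriction maps the complete sets of $F$ onto those of $F_0$. It preserves inclusion, so it maps the least one to the least one.

($\mathsf{sem}=\mathsf{prf}$) Let $\mathcal E$ be preferred in $F$. The complete set $\mathcal E|_{\mathcal U}$ is included in a preferred extension $\mathcal D$ of $F_0$. By Lemma 1(1), $\mathsf{Out}(\mathcal E)\subseteq\mathsf{Out}(\mathcal D)$. Lemma 3 gives a complete $\mathcal E'\supseteq\mathcal E$ with $\mathcal E'|_{\mathcal U}=\mathcal D$. By maximality $\mathcal E'=\mathcal E$, so $\mathcal E|_{\mathcal U}$ is preferred.

Conversely, let $\mathcal D$ be preferred in $F_0$. By Lemma 2(2), it is included in a preferred extension $\mathcal E$ of $F$. Then $\mathcal E|_{\mathcal U}$ is complete in $F_0$ and includes $\mathcal D$, so it equals $\mathcal D$.

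($\mathsf{sem}=\mathsf{idl}$) Let $\mathcal I$ and $\mathcal I_0$ be the ideal extensions of $F$ and $F_0$. By Lemma 2(1), $\mathcal I|_{\mathcal U}$ is admissible in $F_0$. By the preferred case, it is included in every preferred extension of $F_0$. Hence $\mathcal I|_{\mathcal U}\subseteq\mathcal I_0$. By Lemma 2(2), $\mathcal I_0$ is admissible in $F$. By the preferred case, it is included in every preferred extension of $F$. Hence $\mathcal I_0\subseteq\mathcal I|_{\mathcal U}$. ∎

**Lemma 5.** *Suppose that every live argument in $\mathit{Arg}(\mathcal T)$ with conclusion $\phi$ has a $\mathcal U$-reduct with conclusion $\phi$. Then $\mathcal T\mathrel{|\!\sim}^\pi\phi$ iff $\mathcal U\mathrel{|\!\sim}^\pi\phi$.*

*Proof.* For each such argument $a$, fix such a reduct $a'$. By Fact 2, complete sets of $F$ contain only live arguments, and each one that contains $a$ contains $a'$. So an extension $\mathcal E$ of $F$ contains an argument for $\phi$ iff $\mathcal E|_{\mathcal U}$ does. With Lemma 4, this settles the cases $\Cap$ and $\cup$.

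For $\cap$, suppose that an argument $a$ for $\phi$ lies in all extensions of $F$. Since extensions exist, $a$ is live. Then $a'$ lies in all extensions of $F$, and by Lemma 4 in all extensions of $F_0$. Conversely, by Lemma 4, an argument in all extensions of $F_0$ is in all extensions of $F$. ∎

### 5.2 The Characterizations

For the converses we show that each failure of conservativity is detected by a threshold policy on a finite premise set.

**Lemma 6.** *Let $a=(\Gamma,\psi)$ be live and $\mathcal S\subseteq\mathcal L$.*

1. *Suppose no $\mathcal S$-reduct of $a$ has conclusion $\psi$. Then for some threshold policy $\pi$, $\Gamma\mathrel{|\!\sim}^\pi\psi$ holds and $\Gamma\cap\mathcal S\mathrel{|\!\sim}^\pi\psi$ fails. In a self-consistent setting this is so for every policy.*
2. *Suppose $a$ attacks a live $b=(\Delta,\delta)\in\mathit{Arg}(\mathcal S)$ in $\phi$, and no $\mathcal S$-reduct of $a$ attacks $b$ in $\phi$. Then for some threshold policy, (I2) fails for $\mathcal T=\Gamma\cup\Delta$.*

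*Proof.* *Ad 1.* There is no argument for $\psi$ in $\mathit{Arg}(\Gamma\cap\mathcal S)$. Since extensions exist, $\Gamma\cap\mathcal S\mathrel{|\!\sim}^\pi\psi$ fails for every $\pi$. It thus suffices that $a$ have no defeater in $\mathcal{AF}^\pi(\Gamma)$, for then it belongs to every complete set. In a self-consistent setting this holds for every $\pi$. In general, take the constant maps $s=0$ and $t=1$. Only attacks from empty supports succeed, and the live argument $a$ has no such attacker.

*Ad 2.* Let $s$ be $1$ on $\Gamma$ and $0$ elsewhere. Let $t(\phi)=1$, and let $t$ be $2$ elsewhere. Under the resulting policy $\pi$, an attack by an argument with non-empty support succeeds iff this support is included in $\Gamma$ and the attack is in $\phi$.

In $\mathcal{AF}^\pi(\mathcal T\cap\mathcal S)$, $b$ has no defeater. A defeater with empty support is excluded because $b$ is live, and any other would be an $\mathcal S$-reduct of $a$ that attacks $b$ in $\phi$. So $b$ belongs to every extension of this graph.

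Suppose that $b$ belongs to an admissible set $\mathcal E$ of $\mathcal{AF}^\pi(\mathcal T)$. Since $a$ defeats $b$, some $c\in\mathcal E$ defeats $a$. Since $a$ is live, $\mathsf{Supp}(c)\ne\emptyset$. Hence $\mathsf{Supp}(c)\subseteq\Gamma$ and $\mathsf{Conc}(c)\in\overline\phi$. But $\phi\in\widehat\Delta$, so $c$ also defeats $b$, contradicting the conflict-freeness of $\mathcal E$. Thus $b$ belongs to no extension of $\mathcal{AF}^\pi(\mathcal T)$. As extensions exist, (I2) fails. ∎

*Proof of Theorem 3.* ($1\Rightarrow2$) Fix $\pi$ and $\mathcal T\subseteq\mathcal S\cup\mathcal S'$, and put $\mathcal U=\mathcal T\cap\mathcal S$. For members of $\mathit{Arg}(\mathcal T)$, $\mathcal S$-reducts and $\mathcal U$-reducts coincide. Suppose a live $a\in\mathit{Arg}(\mathcal T)$ defeats a live $b\in\mathit{Arg}(\mathcal U)$ by an attack in $\phi$. By (C2), a reduct of $a$ attacks $b$ in $\phi$, and by (P2) this attack succeeds. So (R) holds. Lemma 4 gives (I2), and Lemma 5 together with (C1) gives (I1).

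($2\Rightarrow3$) This is trivial.

($3\Rightarrow1$) By Lemma 6, a failure of (C1) or (C2) yields a failure of (I1) or (I2), respectively, under a threshold policy. ∎

*Proof of Theorem 1.* Let $\mathcal S\mid\mathcal S'$, and put $\mathcal U=\mathcal S$ and $\mathcal T=\mathcal S\cup\mathcal S'$. In Item 1, guardedness gives (R) for the trivial policy. In Item 2, pointwise guardedness and (P2) give (R) for every policy, and local settings are pointwise guarded by Fact 1(2). In both cases Lemma 4 yields Extensional Non-Interference.

Suppose moreover that $(\mathcal S\cup\{\phi\})\mid\mathcal S'$, and let $(\Gamma,\phi)\in\mathit{Arg}(\mathcal T)$ be live. The pre-relevance of $\vdash^\emptyset$, applied to $\Gamma\cap\mathcal S$ and $\Gamma\setminus\mathcal S$, gives an $\mathcal S$-reduct with conclusion $\phi$. Lemma 5 now yields Non-Interference. ∎

*Proof of Theorem 2.* All implications from right to left follow from Theorem 1(2).

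Suppose $\vdash^\emptyset$ is not pre-relevant. Then there is a live $a=(\Gamma_1\cup\Gamma_2,\psi)$ with $(\Gamma_1\cup\{\psi\})\mid\Gamma_2$ that has no live $\Gamma_1$-reduct with conclusion $\psi$. All reducts of $a$ are live, so Lemma 6(1) applies with $\mathcal S=\Gamma_1$. Hence Non-Interference fails under a threshold policy, and under every policy if the setting is self-consistent. This proves Items 2 and 3, and the necessity of pre-relevance in Item 1.

Suppose the setting is not pointwise guarded, as witnessed by $\mathcal S\mid\mathcal S'$, $a$, $b$ and $\phi$. Lemma 6(2) gives a threshold policy and a set $\mathcal T\subseteq\mathcal S\cup\mathcal S'$ for which (I2) fails. Since $(\mathcal T\cap\mathcal S)\mid(\mathcal T\setminus\mathcal S)$, this violates Extensional Non-Interference. ∎

### 5.3 Limits

Both counterexample constructions use the trivial policy and the following immediate consequence of admissibility:

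> $(\dagger)$ If $d$ attacks $c$ and every attacker of $d$ attacks $c$, then $c$ is in no admissible set.

*Proof of Proposition 1.* Let $\mathcal L=\{\alpha,\beta,\gamma,\zeta\}$, where the only atom of $\alpha,\beta,\gamma$ is $p$ and that of $\zeta$ is $q$. Let $\Gamma\vdash\chi$ iff $\chi\in\Gamma$, let $\widehat{\cdot}=\mathsf{id}$, and put
$$\overline\alpha=\{\beta\},\qquad\overline\beta=\{\alpha\},\qquad\overline\gamma=\{\alpha,\gamma\},\qquad\overline\zeta=\{\zeta\}.$$
The setting is local and $\vdash$ is pre-relevant. It is also prime: in the notation of Definition 6, if $\phi\in\Delta_i$, then $\psi$ has the same atom as $\phi$, so $\psi\in\Gamma_i$ and $\{\psi\}\vdash\psi$.

Let $\mathcal S=\{\alpha,\beta,\gamma\}$, $a=(\{\alpha\},\alpha)$ and $b=(\{\beta\},\beta)$. For $\chi\in\{\gamma,\zeta\}$, apply $(\dagger)$ with $d=(\{\chi\},\chi)$. It shows that no argument with $\chi$ in its support is in an admissible set. Arguments with support $\{\alpha,\beta\}$ attack themselves. The remaining arguments $a$ and $b$ attack each other and defend themselves. So over both $\mathcal S$ and $\mathcal S\cup\{\zeta\}$, the complete sets are $\emptyset$, $\{a\}$ and $\{b\}$.

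Over $\mathcal S$, $a$ attacks all other arguments, whereas $(\{\gamma\},\gamma)$ is outside the range of $\{b\}$. Thus $\{a\}$ is the only semi-stable extension and is the eager extension.

Over $\mathcal S\cup\{\zeta\}$, the argument $(\{\gamma\},\gamma)$ is in the range of $\{a\}$ only, and $(\{\alpha,\zeta\},\zeta)$ is in the range of $\{b\}$ only. Both sets are now semi-stable, and the eager extension is empty.

Adding $\zeta$ therefore removes the consequence $\alpha$ for eager semantics in all three modes, and for semi-stable semantics in the modes $\cap$ and $\Cap$. It adds the consequence $\beta$ for semi-stable semantics in the mode $\cup$. ∎

*Proof of Proposition 2.* By Theorem 2(2), the first problem is to test whether $\vdash^\emptyset$ is pre-relevant. The live arguments can be listed in polynomial time. For each live $(\Gamma,\psi)$, join two formulas of $\Gamma\cup\{\psi\}$ if they share an atom. Let $\Gamma_\psi$ consist of the members of $\Gamma$ that contain an atom and are connected to $\psi$.

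Whenever $\Gamma=\Gamma_1\cup\Gamma_2$ and $(\Gamma_1\cup\{\psi\})\mid\Gamma_2$, we have $\Gamma_\psi\subseteq\Gamma_1$. Also, $\Gamma_1=\Gamma_\psi$ and $\Gamma_2=\Gamma\setminus\Gamma_\psi$ is such a decomposition. So it is necessary and sufficient that some listed argument for $\psi$ have its support included in $\Gamma_\psi$. This can be checked in polynomial time.

For hardness, let $C_1,\dots,C_m$ ($m\ge1$) be clauses over $n$ variables. Take pairwise distinct formulas $u,z,c_j,x_i,y_i$ ($j\le m$, $i\le n$) that are not negations and whose only atom is $p$. We identify $x_i$ and $y_i$ with the positive and the negative literal of the $i$-th variable. The language consists of these formulas, the atom $q$, and their negations. Put $\overline\chi=\{\neg\chi\}$ for the unnegated formulas, and give the others no contraries. The arguments are
$$
\begin{aligned}
a&=(\{q\},q), & b&=(\{u,c_1,\dots,c_m\},\neg q), & d_j&=(\{c_j\},\neg u),\\
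e_{j,\ell}&=(\{z,\ell\},\neg c_j)\ \ (\ell\in C_j), & f&=(\{z\},\neg z), & g_i&=(\{x_i\},\neg y_i).
\end{aligned}
$$
This setting is local and has polynomial size. Over any premise set, $(\dagger)$ with $d=f$ excludes $f$ and all $e_{j,\ell}$ from admissible sets. With $d=d_1$ it excludes $b$. We show that Non-Interference holds iff the clauses are unsatisfiable.

Suppose an assignment satisfies the clauses. Let $\mathcal S'$ consist of $u,z,c_1,\dots,c_m$ and the true literals. An admissible set over $\{q\}\cup\mathcal S'$ that contains $a$ must attack $b$, and so must contain some $d_j$. Choose a true $\ell\in C_j$. Then $e_{j,\ell}$ attacks $d_j$. Its only attacker is $f$, because $\ell=y_i$ implies $x_i\notin\mathcal S'$. As $f$ is in no admissible set, neither is $a$. Thus $q$ follows from $\{q\}$ but not from $\{q\}\cup\mathcal S'$, and Non-Interference fails.

Suppose the clauses are unsatisfiable, and let $q\in\mathcal T\subseteq\mathcal L$. If $b\notin\mathit{Arg}(\mathcal T)$, then $a$ is unattacked. Otherwise, make the $i$-th variable true iff $x_i\in\mathcal T$, and choose a false clause $C_j$. Every attacker $e_{j,\ell}\in\mathit{Arg}(\mathcal T)$ of $d_j$ then has $\ell=y_i$ for some $i$ with $x_i\in\mathcal T$. It is therefore attacked by the unattacked argument $g_i$. So every complete set contains $d_j$, and hence $a$.

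Consequently, $q$ follows from a premise set iff it belongs to it. The formula $\neg q$ never follows, since $b$ is in no admissible set. This gives Non-Interference for these two queries. Any other query has the atom $p$, so the added set is included in $\{q,\neg q\}$. The only argument it can add is $a$, which attacks nothing and does not have the query as its conclusion. Thus (R) holds for the original and the enlarged premise set, and Lemma 5 shows that the answer is unchanged. ∎

## 6 Conclusion

For settings with monotonic attack points, and for grounded, complete, preferred and ideal semantics, we have determined when added premises preserve extensions and conclusions under all monotonic priority policies. In local settings, Non-Interference under all these policies is equivalent to the pre-relevance of $\vdash^\emptyset$, so primeness plays no role. The results do not extend to semi-stable or eager semantics. They also do not cover priority mechanisms that reverse attacks or violate (P2). Exact conditions for such mechanisms, and a corresponding characterization of Cumulativity, are left for future work.
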